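# Exact convergence ranges of a splitting iteration for absolute value equations with dominant symmetric part

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed splitting iteration of Mollahasani and Beik for $\mathcal Ax-|x|=b$, with emphasis on the splitting $\mathcal A=H+S$ into symmetric and skew-symmetric parts. Consider all matrices with $\lambda_{\min}(H)\geq1/\nu$ and $\varrho(H^{-1}S)\leq\omega<1$. We give an explicit condition on the relaxation parameter $\tau$ which is necessary for global convergence on this class. It is also sufficient if $\omega\leq1/8$; if $\omega\leq3/8$ and $\nu+\omega<1$; and if $\omega\geq5/8$ and $\tau\leq0$. A periodic orbit shows that it is not always sufficient. For every $\omega>0$ with $\nu+\omega<1$ we obtain an interval strictly larger than the known one.

*Keywords:* absolute value equation; matrix splitting; global convergence; Zames–Falb multiplier; Kronecker product

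*MSC 2020:* 65F10, 65H10, 15A69

## 1. Introduction

We consider the absolute value equation (AVE)
$$\mathcal Ax-|x|=b,\tag{1.1}$$
where $\mathcal A$ is a real square matrix. The motivating case is
$$\mathcal A=I_l\otimes I_n\otimes A+I_l\otimes B\otimes I_m+C\otimes I_n\otimes I_m.\tag{1.2}$$
For a splitting $\mathcal A=M-N$ and a real parameter $\tau$, Mollahasani and Beik [8] introduced the iteration
$$\begin{cases}x^{(k+1)}=M^{-1}(Nx^{(k)}+y^{(k)}+b),\\ y^{(k+1)}=\tau|x^{(k+1)}|+(1-\tau)|x^{(k)}|,\end{cases}\qquad y^{(0)}=|x^{(0)}|.\tag{1.3}$$
Their main result [8, Theorem 3.2] gives convergence when $\|M^{-1}\|\leq\nu$, $\|M^{-1}N\|\leq\omega$, $\nu+\omega<1$ and
$$\tau\in\mathcal I=\Big(\frac{\omega+\nu-1}{2\nu},\frac{1+\nu-\omega}{2\nu}\Big).\tag{1.4}$$
The case $M=\mathcal A$ goes back to [11], and a shifted variant was studied in [10]. The Newton-based method [15] and the relaxed method [12] overlap with (1.3) at $\tau=1$. The refined conditions for these two methods in [4, Corollaries 2 and 3] still require $\|M^{-1}\|+\|M^{-1}N\|<1$.

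The two norms alone cannot give more than (1.4). Indeed, for the scalars $M=1/\nu$, $N=-\omega/\nu$ and a solution of suitable sign, the linearized iteration has the eigenvalue $-1$ at each endpoint of $\mathcal I$. However, the algorithm implemented in [8] uses
$$M=H:=\tfrac12(\mathcal A+\mathcal A^\top),\qquad N=-S:=-\tfrac12(\mathcal A-\mathcal A^\top),\tag{1.5}$$
and for this splitting much more is true.

For $\nu>0$ and $0<\omega<1$, let $\mathcal C(\nu,\omega)$ be the class of matrices of any order with $\lambda_{\min}(H)\geq1/\nu$ and $\varrho(H^{-1}S)\leq\omega$. Put $\alpha=\nu|\tau|$ and $\beta=\nu|1-\tau|$. We show that the condition
$$\beta<1,\qquad\frac{\max\{\alpha,\omega\}^2}{(1-\beta)^2}+\frac{\min\{\alpha,\omega\}^2}{(1+\beta)^2}<1\tag{1.6}$$
is necessary for convergence throughout $\mathcal C(\nu,\omega)$. Our main result, Theorem 3.11, is that it is also sufficient in three regimes. In particular, when $\nu+\omega<1$ it gives the exact interval for $\omega\leq3/8$ and the exact left endpoint for $\omega\geq5/8$. When $\omega\leq1/8$, the hypothesis $\nu+\omega<1$ is not needed.

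Condition (1.6) is the classical ellipse condition for a linear two-step recurrence (cf. [6]). The difficulty is that such linear conditions need not control a nonlinear iteration, as is known from counterexamples to the discrete-time Kalman conjecture [2]. We use the multipliers of O'Shea and Younis [9] and Zames and Falb [14], the rearrangement argument of Willems and Brockett [13], and the homotopy argument of Megretski and Rantzer [7]. These tools were applied to optimization methods in [3], and Theorem 3.1 only adapts them to (1.3). Our contribution is the construction of multipliers that reach the boundary of (1.6).

Section 2 deals with solvability and with the structure (1.2). Section 3 contains the convergence analysis, Section 4 gives examples, and Section 5 lists what remains open.

**Notations.** The 2-norm, spectral radius and smallest singular value are denoted by $\|\cdot\|$, $\varrho$ and $\sigma_{\min}$. We write $H(X)$ and $S(X)$ for the symmetric and skew-symmetric parts of $X$. Throughout, $z=e^{i\theta}=c+is$ lies on the unit circle, and
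$$W(z)=zM-N,\qquad p(z)=\tau+(1-\tau)\bar z.$$

## 2. Solvability and the tensor product structure

**Proposition 2.1.** *Let $\mathcal A\in\mathcal C(\nu,\omega)$. For every complex unit vector $\xi$,*
$$\xi^*(zH+S)\xi=h(z+i\eta)\quad\text{with }h\geq1/\nu,\ -\omega\leq\eta\leq\omega.\tag{2.1}$$
*If $\nu<1$, then (1.1) is uniquely solvable. A matrix (1.2) belongs to $\mathcal C(\nu,\omega)$ if and only if*
$$\sum_{X=A,B,C}\lambda_{\min}(H(X))\geq\frac1\nu,\qquad\sum_{X=A,B,C}\lambda_{\min}(\omega H(X)+iS(X))\geq0.$$

*Proof.* For positive definite $H$, the bound $\varrho(H^{-1}S)\leq\omega$ means that the conjugate Hermitian matrices $\omega H\pm iS$ are positive semidefinite. This gives (2.1). Taking $z=1$ yields $\|\mathcal A^{-1}\|\leq\nu$, and $\|\mathcal A^{-1}\|<1$ implies unique solvability [5]. Finally, the smallest eigenvalue of a Kronecker sum of Hermitian matrices is the sum of their smallest eigenvalues. □

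Thus the best $\nu$ and $\omega$ for (1.2) can be found from the three small matrices.

## 3. Convergence analysis

### 3.1. A criterion for arbitrary splittings

A *multiplier* is a function $\Pi(z)=m_0-\sum_{j\neq0}m_jz^j$, $j\in\mathbb Z$, with $m_j\geq0$ and $\sum_{j\neq0}m_j\leq m_0$. Note that $\operatorname{Re}\Pi\geq0$ and that $\overline\Pi$ is again a multiplier.

**Theorem 3.1.** *Let $M$ be invertible and $\varrho(M^{-1}N)<1$. Suppose that some multiplier satisfies*
$$\operatorname{Re}\big[\Pi(z)\,((W+pI)\xi)^*(W-pI)\xi\big]>0\qquad(|z|=1,\ \xi\neq0).\tag{3.1}$$
*Then (1.1) has a unique solution $x^*$, and (1.3) converges to it R-linearly from every initial guess.*

*Proof.* At $z=1$, (3.1) gives $\sigma_{\min}(\mathcal A)>1$, so $x^*$ exists and is unique. Put $\phi(e)=|x^*+e|-|x^*|$. For $0\leq t\leq1$ consider
$$Me_{k+1}-Ne_k=\tau\psi_k+(1-\tau)\psi_{k-1}+f_k,\qquad\psi_k=t\phi(e_k),\tag{3.2}$$
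where $e_k=0$ for $k<0$ and $f\in\ell^2$ is supported on $k\geq-1$. The error of (1.3) solves (3.2) with $t=1$ and with only $f_{-1},f_0$ nonzero.

Suppose first that $e\in\ell^2$. Each component of $u_k=e_k+\psi_k$ and of $v_k=e_k-\psi_k$ is a nondecreasing function of the same component of $e_k$, vanishing at zero. Hence $\sum_ku_k^\top v_k\geq0$. The rearrangement inequality, applied to truncations of $e$, also gives $\sum_ku_k^\top v_k\geq\sum_ku_k^\top v_{k+j}$ for every $j$. Writing $\hat e=\sum e_kz^{-k}$, we obtain from Parseval's identity
$$\int_{-\pi}^{\pi}\operatorname{Re}[\Pi\,\hat u^*\hat v]\,d\theta\geq0.$$
Set $\xi=W^{-1}\hat\psi$ and $g=W^{-1}\hat f$. Then
$$\hat e=p\xi+g,\qquad\hat u=(W+pI)\xi+g,\qquad\hat v=-(W-pI)\xi+g.$$
By (3.1) and compactness, $\|\xi\|_{L^2}^2\leq C_0(\|\xi\|_{L^2}\|g\|_{L^2}+\|g\|_{L^2}^2)$. Therefore
$$\|e\|_{\ell^2}\leq C_1\|f\|_{\ell^2},\tag{3.3}$$
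with $C_1$ independent of $t$.

For $t=0$, every solution of (3.2) is in $\ell^2$. Assume this for some $t$. A solution for $t'$ solves the system for $t$ with a modified input, and $e_0,\dots,e_n$ depend only on inputs of index below $n$. Truncating the input there and using (3.3) gives
$$\|e\|_{\ell^2[0,n]}\leq C_1\|f\|_{\ell^2}+C_1|t'-t|(|\tau|+|1-\tau|)\|e\|_{\ell^2[0,n]}.$$
So the property passes to all $t'$ within a fixed distance of $t$, and thus to $t=1$.

Restarting at index $n$, (3.3) yields $\sum_{k\geq n}\|e_k\|^2\leq C_2(\|e_n\|^2+\|e_{n+1}\|^2)$. Hence these tails decay geometrically. □

**Corollary 3.2.** *The conclusion of Theorem 3.1 holds in each of the following cases.*

(i) *$\varrho(M^{-1}N)<1$ and $\sigma_{\min}(W(z))>|p(z)|$ for all $z$.*

(ii) *$\mathcal A\in\mathcal C(\nu,\omega)$ with $\nu<1$, the splitting is (1.5), and*
$$\nu^2(2\tau-1)^2<1+\omega^2-\frac{4\omega^2}{1+\omega^2-\nu^2}.\tag{3.4}$$

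*Proof.* For (i), take $\Pi=1$. For (ii), put $d=\nu^2\tau(\tau-1)$ and $a=1+\omega^2-\nu^2$. Then
$$|z+i\eta|^2-\nu^2|p|^2\geq1+\eta^2-\nu^2-2d-2\sqrt{\eta^2+d^2}.$$
Inequality (3.4) reads $4da<a^2-4\omega^2$. It implies $2\sqrt{\omega^2+d^2}<a-2d<2$. So the lower bound decreases in $|\eta|$ on $[0,\omega]$ and is positive at $\omega$. Now (i) applies by (2.1). □

**Remark 3.3.** Part (i) contains [8, Theorem 3.2], since there $\sigma_{\min}(W)\geq(1-\omega)/\nu$, while $|p|\leq\max\{1,|2\tau-1|\}$. At the endpoints of $\mathcal I$, the bound on $|p|$ is attained only at $z=-1$. So (i) gives a strictly larger interval for every such splitting with $\sigma_{\min}(M+N)>(1-\omega)/\nu$. The right-hand side of (3.4) exceeds $(1-\omega)^2$ whenever $\nu+\omega<1$, so (ii) then enlarges $\mathcal I$ at both ends.

### 3.2. Reduction to a scalar inequality

From now on we use the splitting (1.5). For $\alpha,\beta\geq0$ put $q=\alpha-\beta\bar z$, and write $(z+i\eta-q)\overline{(z+i\eta+q)}=F+2iJ$. Explicitly,
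$$F=1+2\eta s+\eta^2-\alpha^2-\beta^2+2\alpha\beta c,\qquad J=s(\alpha-2\beta c)+\eta(\alpha-\beta c).$$
Let $K$ be a continuous, odd, $2\pi$-periodic real function of $\theta$, and set $\check K(\theta)=K(\pi-\theta)$.

- We say that $K$ *certifies* $(\alpha,\beta)$ if $F+2KJ\geq0$ for all $\theta$ and all $|\eta|\leq\omega$. This expression is invariant under $(\theta,\eta)\mapsto(-\theta,-\eta)$ and concave in $(\alpha,\beta)$.
- We call $K$ *admissible* if some multiplier satisfies $\Pi=(1-iK)\operatorname{Re}\Pi$ and $\operatorname{Re}\Pi>0$ for $z\neq1$.

**Lemma 3.4.** (i) *If $\lambda>1$, then $K=s/(\lambda-c)$ is admissible.*

(ii) *If $R(c)=a+rc$ with $r\geq1$ and $R(-1)\geq1$, then $K=s/R$ and $\check K$ are admissible.*

(iii) *If $K=\sum_{j\geq1}k_j\sin j\theta$ with $\sum|k_j|<1/2$, then $K$ and $\check K$ are admissible.*

*Proof.* In (i), take $\Pi=\lambda-z$. In (ii), take
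$$\Pi=(2-z-\bar z)\Big(a+\frac{r-1}2z+\frac{r+1}2\bar z\Big)$$
for $K$. It vanishes at $1$, and its nonconstant coefficients are nonpositive because $a\geq r+1$. For $\check K$, take $\Pi=a-\frac{r+1}2z-\frac{r-1}2\bar z$.

In (iii), map a real sequence $(a_j)\in\ell^1$ to the sine coefficients of $K\cdot(1-\sum|a_j|\cos j\theta)$. This is a contraction of the closed unit ball into the open one. Its fixed point gives $\Pi=1-\sum|a_j|z^{j\operatorname{sgn}a_j}$. The coefficients of $\check K$ have the same moduli as those of $K$. □

**Proposition 3.5.** *Suppose that $K$ certifies $t_0(\nu|\tau|,\nu|1-\tau|)$ for some $t_0>1$. Assume that $K$ is admissible if $\tau\notin[0,1]$, and that $\check K$ is admissible if $\tau\in[0,1]$. Then Theorem 3.1 applies to every $\mathcal A\in\mathcal C(\nu,\omega)$.*

*Proof.* At $(\alpha,\beta)=(0,0)$ we have $F+2KJ\geq(1-\omega)^2$. By concavity, $F+2KJ>0$ at $t(\nu|\tau|,\nu|1-\tau|)$ for $0\leq t\leq1$.

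Take $\alpha=\nu|\tau|$ and $\beta=\nu|1-\tau|$. Then $\nu p(z)$ equals $q(z)$ for $\tau>1$, equals $-q(z)$ for $\tau<0$, and equals $\overline{q(-\bar z)}$ for $\tau\in[0,1]$. Let $\tilde K$ be $K$, $-K$ or $\check K$, respectively. Then $\tilde K$ is admissible, with multiplier $\Pi$ say, and
$$\operatorname{Re}\big[(1-i\tilde K)(z+i\eta-t\nu p)\overline{(z+i\eta+t\nu p)}\big]>0\qquad(|\eta|\leq\omega,\ 0\leq t\leq1).$$
For a unit vector $\xi$ and $w=\xi^*W\xi$,
$$((W+pI)\xi)^*(W-pI)\xi=(\|W\xi\|^2-|w|^2)+(w-p)\overline{(w+p)}.$$
The first term is nonnegative. Using (2.1) and $t=1/(h\nu)$, we obtain (3.1) for $z\neq1$. Since $\tilde K$ vanishes at $z=1$, (3.1) also holds near $z=1$ with the multiplier $1$. By compactness, $\Pi+\varepsilon$ satisfies (3.1) everywhere for small $\varepsilon>0$. □

### 3.3. Certificates on the boundary

Let $\Gamma$ be the set of pairs with $\alpha>0$ and $0\leq\beta<1$ for which the second inequality in (1.6) is an equality. On $\Gamma$ we have $\alpha+\beta\leq1$ and $\beta\leq1-\omega$.

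For a point of $\Gamma$, put $\gamma=-\beta$ if $\alpha\geq\omega$ and $\gamma=\beta$ if $\alpha<\omega$. Then
$$\alpha=(1+\gamma)c_0,\qquad\omega=(1-\gamma)s_0,\qquad c_0^2+s_0^2=1.$$
Define
$$T=\frac{s_0}{c_0},\qquad R_0=c_0\frac{1-\gamma+\gamma(1+\gamma)T^2}{1+\gamma^2},\qquad\lambda=R_0+c_0.$$
Let $F_\gamma,J_\gamma$ denote $F,J$ with $\beta$ replaced by $\gamma$. Replacing $\beta$ by $-\beta$ has the same effect as replacing $c$ by $-c$.

**Lemma 3.6.** *Put $\delta=c-c_0$ and $g=\lambda\gamma+\alpha-2\gamma c$. For $\eta=-(1-\gamma)t$,*
$$(\lambda-c)F_\gamma+2sJ_\gamma=\delta^2U+(s-t)^2V+(1-\gamma)g\,(s_0^2-t^2),\tag{3.5}$$
*where*
$$U=(1-\gamma)[\lambda-(3-\gamma)c_0]+(\gamma^2+4\gamma-1)c,\qquad V=(1-\gamma)[(1-\gamma)(\lambda-c)+g].$$
*For $\eta=-\omega$, $\delta\neq0$, $\chi=(s_0-s)/\delta$ and real $r$,*
$$(R_0+r\delta)F_\gamma+2sJ_\gamma=c_0\delta^2\,\Phi_\gamma(T,r;\chi),\tag{3.6}$$
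*where*
$$\begin{aligned}\Phi_\gamma={}&(1-\gamma)\frac{2-\gamma+\gamma^2+\gamma(1+\gamma)T^2}{1+\gamma^2}(1+\chi^2)-\frac{8\gamma(1-T\chi)}{1+\chi^2}\\&+2(r-\gamma)[(1-\gamma)T\chi+\gamma(1+\gamma)]-2(1-5\gamma-\gamma^2-\gamma^3).\end{aligned}$$
*Moreover, $\Phi_\gamma(T_*(\gamma),r_*(\gamma);\chi)\geq0$ for all real $\chi$, where*
$$T_*(\gamma)=\frac{1+\gamma}{1-\gamma},\qquad r_*(\gamma)=\gamma+\frac{2\gamma P}{1-\gamma^4},\qquad P=\gamma^4+4\gamma^2-1.$$

*Proof.* With $X=(1+\gamma)\delta$ and $Y=(1-\gamma)(s-t)$, the left-hand side of (3.5) equals
$$(\lambda-c)(X^2+Y^2)+2X(\lambda\alpha-\gamma-cg)+2Ysg.$$
Identity (3.5) follows on inserting
$$2s(s-t)=(s-t)^2+s_0^2-t^2-\delta(c+c_0),\qquad(1+\gamma)(\lambda\alpha-\gamma)=2c_0g(c_0).$$
For (3.6), set $t=s_0$, add $(r+1)\delta F_\gamma$, and use
$$F_\gamma=2\delta(\alpha\gamma+\omega\chi),\qquad\delta=\frac{2c_0(T\chi-1)}{1+\chi^2}.$$
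At $(T_*,r_*)$, expansion gives
$$(1-\gamma)(1+\gamma^2)(1+\chi^2)\Phi_\gamma=2(\chi+\gamma)^2[n_2\chi^2-4\gamma(1-\gamma)\chi+n_0],$$
with $n_2=(1-\gamma)^2+3\gamma^2+\gamma^4$ and $n_0=(1+\gamma)^2+7\gamma^2+\gamma^4$. The bracket is nonnegative because $n_2\geq(1-\gamma)^2$ and $n_0\geq4\gamma^2$. □

To pass from $\eta=-\omega$ to all $\eta$, we complete the square:
$$\begin{gathered}F+2KJ=(\eta-\eta_*)^2+D,\\ \eta_*=-s-K(\alpha-\beta c),\qquad D=(c-K\beta s)^2-(1+K^2)|q|^2.\end{gathered}\tag{3.7}$$

**Lemma 3.7.** *Let $\omega\leq3/8$ and $\alpha+\beta\leq1$, and let $K=s/R$ be as in Lemma 3.4 (ii). If $F+2KJ\geq0$ for $\eta=-\omega$ and all $\theta$, then $K$ certifies $(\alpha,\beta)$.*

*Proof.* By symmetry, the inequality also holds for $\eta=\omega$, and we may assume $s\geq0$. It remains to show that $D(c)\geq0$ when $|\eta_*(c)|<\omega$. Since $|\eta_*(0)|\geq1$, there is $c'$ strictly between $0$ and $c$ with $|\eta_*(c')|=\omega$. Then $D(c')\geq0$.

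Let $c>0$. As $|q|\geq\beta s$, the inequality $D\geq0$ is equivalent to $c\geq K\beta s+\sqrt{1+K^2}\,|q|$. The right-hand side is nonincreasing in $c$ on $[0,1]$, so the inequality passes from $c'$ to $c$.

Let $c=-x<0$. Here $|\eta_*|\geq s$, and the same holds at $c'$, so $|c'|>3/4$. With $L=1/R(-x)$ and $\ell=(\alpha+\beta x)L$,
$$D=1-(\alpha+\beta)^2+2\alpha\beta(1-x)-(1-x^2)[(1-\ell)^2+2\alpha L].$$
We have $\ell\leq L\leq1$, and $\ell$ is nondecreasing in $x$. Also $(1-x^2)L'\leq2L(1-L)$, because $r(1-x)\leq R(-x)-1$. Put $u=1-L$. Using $\beta\leq1-\alpha$, we find for $x\geq3/4$ that
$$\begin{aligned}\tfrac12\,dD/dx&\geq x(u^2+2\alpha L)-2\alpha Lu-\alpha(1-\alpha)\\&\geq x(u-\alpha)^2+\alpha(2x-1-2Lu)\geq0.\end{aligned}$$
Hence $D(c)\geq D(c')$. □

**Proposition 3.8.** *Let $\omega\leq3/8$ and $(\alpha,\beta)\in\Gamma$. If $\beta\geq\frac65\omega^2$ or $\alpha-\beta\leq1-\omega$, then $(\alpha,\beta)$ is certified by some $K=s/R$ as in Lemma 3.4 (ii).*

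*Proof.* By Lemma 3.7 we need only consider $\eta=-\omega$. Write $r_*=r_*(\beta)$. For $\beta\geq9/16$ we have $P>0$ and $r_*\geq1$, the latter being equivalent to $\beta^5+\beta^4+8\beta^3\geq1+\beta$.

Suppose first that $\alpha\geq\omega$. Then $\gamma=-\beta$, $T\leq T_*(-\beta)$, and
$$R_0=c_0(1+E),\qquad E=\frac{\beta(1-\beta)(1-T^2)}{1+\beta^2}.\tag{3.8}$$
We take $R(c)=R_0+r(c+c_0)$ with $r\geq1$. By (3.6), with $c$ replaced by $-c$, we need $\Phi_{-\beta}(T,-r;\chi)\geq0$. The coefficient of $T\chi$ in this function is negative. So it suffices to treat $\chi\geq0$, where the function is nonincreasing in $T$. Since $1/c_0\leq1+T^2/2$, the requirement $R(-1)\geq1$ follows from
$$2E\geq(1+r)T^2.\tag{3.9}$$

*Case 1: $\alpha\geq\omega$ and $\beta\geq9/16$.* Take $r=r_*$. As $r_*(\cdot)$ is odd, Lemma 3.6 and monotonicity in $T$ give $\Phi\geq0$. Inequality (3.9) holds because
$$\frac{2E}{T^2}\geq\frac{8\beta^2+8\beta^3}{1-\beta^4}\geq\frac{(1-\beta)(1-\beta^4)+8\beta^3}{1-\beta^4}=1+r_*.$$

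*Case 2: $\alpha\geq\omega$ and $\beta<9/16$.* Take $r=1$. Then (3.9) is equivalent to
$$(1+\beta)T^2\leq\beta(1-\beta).\tag{3.10}$$
We verify this in three subcases.

- If $\beta\geq1/6$, then $s_0\leq9/28$ and $T\leq0.4/(1+\beta)$. So $(1+\beta)T^2<5/36\leq\beta(1-\beta)$.
- If $\frac65\omega^2\leq\beta<1/6$, then $(1+\beta)T^2\leq\omega^2\leq\frac56\beta$.
- If $\beta<1/6$ and $\alpha-\beta\leq1-\omega$, then $\sqrt{1+T^2}-T\geq(1-\beta)/(1+\beta)$, that is, $T\leq2\beta/(1-\beta^2)$. Now (3.10) follows from $4\beta\leq(1-\beta)^3(1+\beta)$.

By (3.10), $(1+\beta)E\geq\beta(1-\beta)$. Hence
$$\Phi\geq\beta(1-\beta)(3+\chi^2)+2(1+\beta)\chi^2-\frac{8\beta(\chi^2+T\chi)}{1+\chi^2}-2(1-\beta^2)T\chi.$$
For $\chi\geq0$ we have
$$\frac{\chi^2}{1+\chi^2}\leq\frac{1+9\chi^2}{16},\qquad\frac{\chi}{1+\chi^2}\leq\frac{4+12\chi}{25},$$
as follows from $(1-3\chi^2)^2\geq0$ and $(2\chi-1)^2(3\chi+4)\geq0$. Thus $\Phi\geq a_2\chi^2-a_1\chi+a_0$, where
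$$a_2=2-1.5\beta-\beta^2,\quad a_1=(2+3.84\beta-2\beta^2)T,\quad a_0=\beta(2.5-3\beta-1.28T).$$
If $\beta<1/6$, then $T^2\leq\beta$, and so $a_2\geq1.7$, $a_1^2\leq7\beta$ and $a_0\geq1.4\beta$.

If $\beta\geq1/6$, then $a_2\geq0.83$. Also $a_1\leq0.92$, because $2+3.84\beta-2\beta^2\leq2.3(1+\beta)$. Moreover
$$a_0\geq2.5\beta-3\beta^2-\frac{0.512\beta}{1+\beta}\geq0.26,$$
by concavity and evaluation at $1/6$ and $9/16$. In both ranges $a_1^2\leq4a_2a_0$, so $\Phi\geq0$.

*Case 3: $\alpha<\omega$.* Now $\gamma=\beta$ and $T=tT_*(\beta)$ with $t>1$. Therefore $s_0\geq(1+\beta)/\sqrt{2(1+\beta^2)}\geq\beta$. Together with $(1-\beta)s_0\leq3/8$, this forces $\beta>9/16$. Take
$$R(c)=R_0+r(c-c_0),\qquad r=\beta+t(r_*-\beta)\geq1.$$
As a polynomial in $t$,
$$\Phi(t)=t^2\Phi_2+t\Phi_1+\Phi_0=t\Phi(1)+(t-1)(t\Phi_2-\Phi_0).$$
Since $\Phi(1)\geq0$ by Lemma 3.6, it suffices to prove $\Phi_2\geq\max\{0,\Phi_0\}$.

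Put $v=1+\chi^2$ and $Q=3+6\beta+\beta^2+2\beta^3$, so that $(1+\beta)^3-2P=(1-\beta)Q$. Then
$$\Phi_2=\frac{\beta[(1+\beta)^3v+4P\chi]}{(1-\beta)(1+\beta^2)}\geq\frac{\beta Qv}{1+\beta^2}>0.$$
Subtracting $\Phi_0$ gives
$$\Phi_2-\Phi_0\geq av+\frac{8\beta}v-4\beta(1+2\beta)+2(1-\beta)^3,\qquad a=2(1+\beta+\beta^2)-\frac{4(1-\beta)}{1+\beta^2}.$$
On $[9/16,1]$ we have $a\geq10\beta-4\geq\frac12\beta(1+2\beta)^2$. The arithmetic–geometric mean inequality now yields $\Phi_2\geq\Phi_0$.

It remains to check $R(-1)\geq1$. Write $r=\beta+\mu T$ and $\mu_1=\beta(1+\beta)/(1+\beta^2)$. Since $Q\geq(1+\beta)^3$, we have $0<\mu/\mu_1=2P/(1+\beta)^3\leq\beta\leq s_0$. For fixed $\beta$, the derivative of $R(-1)$ with respect to $\arctan T$ is
$$\mu_1s_0(1+c_0^{-2})-\mu(c_0+c_0^{-2})+s_0\Big(\beta-\frac{1-\beta}{1+\beta^2}\Big)\geq0.$$
So it suffices to consider $t=1$. There $R$ coincides with the line of Case 1 for $T=T_*(-\beta)$. Indeed, the two values of $c_0$ are $(1\mp\beta)/\sqrt{2(1+\beta^2)}$, and the two values of $R_0$ differ by $r_*$ times their sum. That line satisfies (3.9). □

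**Proposition 3.9.** *Let $\omega\leq1/8$, $(\alpha,\beta)\in\Gamma$ and $\beta<\frac65\omega^2$. Then $(\alpha,\beta)$ is certified by some $K$ as in Lemma 3.4 (iii).*

*Proof.* Here $\beta<0.019$ and $\alpha>0.97$, so $\gamma=-\beta$ and $T\leq0.126$. With $E$ from (3.8), put
$$\varphi=\arcsin s_0,\quad\theta_0=\pi-\varphi,\quad\theta_1=\varphi+2\arctan\frac{\alpha\beta}\omega,\quad\kappa=\frac T{1+E}.$$
Then $\varphi\leq\theta_1\leq3.5\varphi$ and $0.98T\leq\kappa\leq T$.

For $\eta=-\omega$, the function $F$ vanishes at $\theta_1$ and $\theta_0$, and it is nonnegative on $[0,\theta_1]\cup[\theta_0,\pi]$. Comparison of Fourier coefficients gives
$$F+2\kappa J=2\beta(1-\cos(\theta-\theta_0))\big[(1-\beta)(1-\kappa T)+2\kappa\sin(\theta+\theta_0)\big]\geq0.$$
Let $K$ equal $\kappa$ on $[\theta_1,\theta_0]$, vanish at $0$ and $\pi$, and be linear on the two remaining intervals. Extend it as an odd function. Then $F+2KJ\geq0$ for $\eta=-\omega$ and $0\leq\theta\leq\pi$.

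For these $\theta$ we have $\eta_*\leq0$ in (3.7), since $0.95\leq\alpha-\beta c\leq1$. So only the case $\eta_*>-\omega$ remains. On $[\theta_1,\theta_0]$ it does not occur, because $|\eta_*|\geq1.9s_0>\omega$ there.

On the two other intervals, $L=K/s$ lies in $[0.28,1.01]$, so $\ell=L(\alpha-\beta c)$ lies in $[0.25,1.01]$. If $|\eta_*|=s(1+\ell)<\omega$, then
$$\begin{aligned}D&=1-|q|^2-s^2(1+\ell^2+2\beta cL)\\&\geq1-(\alpha+\beta)^2-0.8s^2(1+\ell)^2\geq(1-\beta)s_0^2-0.8\omega^2>0.\end{aligned}$$
Here we used $(\alpha+\beta)^2\leq\beta+(1-\beta)c_0^2$. Thus $K$ certifies $(\alpha,\beta)$.

Finally, Carlson's inequality [1] states that $(\sum|k_j|)^4\leq\pi^2\sum k_j^2\sum j^2k_j^2$. With Parseval's identity it gives
$$\Big(\sum|k_j|\Big)^4\leq\pi^2\cdot2\kappa^2\cdot\frac{4\kappa^2}{\pi\varphi}\leq\frac{8\pi T^3}{c_0}<\frac1{16}.\qquad\square$$

**Proposition 3.10.** *Let $\omega\geq5/8$, $(\alpha,\beta)\in\Gamma$ and $\alpha\leq\beta$. Then $\lambda>1$, and $K=s/(\lambda-c)$ certifies $(\alpha,\beta)$.*

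*Proof.* We have $\alpha\leq\beta\leq3/8$, so $\gamma=\beta$, $c_0\leq\beta/(1+\beta)$, and
$$\lambda=\frac{\beta(1+\beta)/c_0+2(1-\beta)c_0}{1+\beta^2}>\frac\beta\alpha\geq1.$$
Hence $g\geq(\beta-\alpha)^2/\alpha\geq0$ and $V\geq0$ in (3.5). The quantity $\lambda-(3-\beta)c_0$ decreases in $c_0$. It is therefore at least
$$\frac{1+2\beta+2\beta^2-2\beta^3+\beta^4}{(1+\beta)(1+\beta^2)}\geq1+\frac\beta2.$$
Thus $U\geq(1-\beta)(1+\beta/2)-|\beta^2+4\beta-1|\geq0$ for $\beta\leq3/8$. All terms of (3.5) are nonnegative when $|t|\leq s_0$, that is, when $|\eta|\leq\omega$. □

### 3.4. The exact convergence range

**Theorem 3.11.** *Let $\nu>0$, $0<\omega<1$ and $\tau\in\mathbb R$, and use the splitting (1.5). If (1.3) converges for every $\mathcal A\in\mathcal C(\nu,\omega)$, every $b$ and every $x^{(0)}$, then (1.6) holds.*

*Conversely, assume (1.6) and one of the following:*

(a) *$\omega\leq1/8$;*

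(b) *$\omega\leq3/8$, and either $\nu+\omega<1$ or $\nu|1-\tau|\geq\frac65\omega^2$;*

(c) *$\omega\geq5/8$ and $\tau\leq0$.*

*Then, for every $\mathcal A\in\mathcal C(\nu,\omega)$ and every $b$, the AVE (1.1) has a unique solution, and (1.3) converges to it R-linearly from every initial guess.*

*Proof.* *Necessity.* Suppose that (1.6) fails. Decreasing $\nu$ shrinks the class, so we may assume that $\beta<1$ and that equality holds in the second inequality. Take
$$\mathcal A=\frac1\nu\begin{bmatrix}1&-\omega\\\omega&1\end{bmatrix},\qquad x^*=d\,(1,1)^\top,\quad d=\pm1,\qquad b=\mathcal Ax^*-|x^*|.$$
Identify $\mathbb R^2$ with $\mathbb C$. While the error is small, it satisfies
$$e_{k+1}=(d\nu\tau-i\omega)e_k+d\nu(1-\tau)e_{k-1},\qquad e_{-1}=e_0.$$
For a suitable sign $d$, the number
$$z_0=\frac{d\nu\tau}{1-d\nu(1-\tau)}-\frac{i\omega}{1+d\nu(1-\tau)}$$
has modulus one and is a characteristic root. The other root $z_1$ has modulus $\beta<1$. Hence a small $e_0\neq0$ produces errors that stay small and satisfy $e_k-z_1e_{k-1}=z_0^k(1-z_1)e_0$. So the iterates do not converge.

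*Sufficiency.* If $\alpha+\beta<1-\omega$, then (2.1) and Corollary 3.2 (i) apply. Assume therefore that $\alpha+\beta\geq1-\omega$. Then $\alpha>0$ by (1.6), and $t_0(\alpha,\beta)\in\Gamma$ for some $t_0>1$.

This point of $\Gamma$ is certified by Proposition 3.8 or 3.9 in case (a), by Proposition 3.8 in case (b) with $\beta\geq\frac65\omega^2$, and by Proposition 3.10 in case (c). Lemma 3.4 and Proposition 3.5 complete the proof in these cases.

There remains case (b) with $\nu+\omega<1$, where $\alpha-\beta\leq\nu<1-\omega$. Choose $t_0>1$ so close to $1$ that $(\alpha_1,\beta_1)=t_0(\alpha,\beta)$ still satisfies (1.6) and
$$\alpha_1-\beta_1<1-\omega<\alpha_1+\beta_1.$$
These two inequalities persist along the ray from $(1-\omega,0)$ through $(\alpha_1,\beta_1)$. Continued beyond $(\alpha_1,\beta_1)$, the ray meets $\Gamma$ no later than at height $1-\omega$. Proposition 3.8 certifies the meeting point by some $K=s/R$ with $R\geq1$.

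The same $K$ certifies $(1-\omega,0)$. Indeed, for $s\geq0$ we have there
$$F+2KJ=c^2+(s+\eta)^2-(1-\omega)^2+2K(1-\omega)(s+\eta).$$
If $s+\eta\geq0$, this is nonnegative because $|z+i\eta|\geq1-\omega$. Otherwise $K\leq s<\omega$, and it is at least $1-\omega^2-(1-\omega)^2(1+\omega^2)\geq0$. By concavity, $K$ certifies $(\alpha_1,\beta_1)$, and Proposition 3.5 applies. □

**Remark 3.12.** Let $\nu+\omega<1$. The left-hand side of the second inequality in (1.6) is nondecreasing in $\alpha$ and $\beta$, so (1.6) defines an open interval of $\tau$. This interval contains the closure of $\mathcal I$. Moreover, we bound $\varrho(H^{-1}S)$ in place of the possibly larger $\|H^{-1}S\|$. For $\tau=1$ and $\omega\leq1/8$, the theorem replaces $\nu+\omega<1$ by the sharp condition $\nu^2+\omega^2<1$.

Exactness refers to the class; an individual problem may converge for further values of $\tau$. The extremal matrix above has the form (1.2), with positive definite $A$ and positive scalars $B$ and $C$. So restricting to that structure does not enlarge the range.

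## 4. Examples

**Example 4.1.** The following ranges of $\tau$ are obtained by evaluating the conditions above. The entries are rounded.

| $\nu$ | $\omega$ | Interval (1.4) | Corollary 3.2 (ii) | Exact range on $\mathcal C(\nu,\omega)$ |
|---|---|---|---|---|
| $1/30$ | $1/3$ | $(-9.50,\,10.50)$ | $(-12.15,\,13.15)$ | $(-14.32,\,15.30)$ |
| $1/2$ | $1/3$ | $(-0.17,\,1.17)$ | $(-0.27,\,1.27)$ | $(-0.33,\,1.47)$ |
| $1/30$ | $3/4$ | $(-3.25,\,4.25)$ | $(-4.73,\,5.73)$ | left endpoint $-6.18$ |
| $0.99$ | $1/8$ | not applicable | empty | $(0.116,\,1.001)$ |

**Example 4.2.** Condition (1.6) alone does not imply convergence. Let $\tau=1$ and
$$H=\begin{bmatrix}62&50\\50&62\end{bmatrix},\qquad S=\frac{73}2\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
Then $\nu=1/12$ and $\omega^2=5329/5376$, so $\nu^2+\omega^2<1$ and (1.6) holds. Put $u=298/10701$, $v=598/10701$, and
$$x_0=\begin{bmatrix}7\\v-5\end{bmatrix},\quad x_1=\begin{bmatrix}1+u\\1\end{bmatrix},\quad x_2=\begin{bmatrix}-1\\v-1\end{bmatrix},\quad x_3=\begin{bmatrix}5+u\\-7\end{bmatrix}.$$
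With indices modulo $4$, the vector $Hx_{k+1}+Sx_k-|x_k|$ equals
$$\begin{bmatrix}62u+36.5v-77.5\\50u+v-148.5\end{bmatrix}\ \text{for even }k,\qquad\begin{bmatrix}50v-u-76.5\\62v-36.5u-149.5\end{bmatrix}\ \text{for odd }k.$$
These two vectors coincide. Taking their common value as $b$, we obtain an orbit of (1.3) with period four, although the AVE is uniquely solvable.

## 5. Conclusions and future works

For the splitting (1.5), we determined the exact range of $\tau$ on $\mathcal C(\nu,\omega)$ in the regimes (a)–(c) of Theorem 3.11. Outside them, (1.6) remains necessary and (3.4) remains sufficient for $\nu<1$, but we have not found the exact range.

In particular, the left endpoint for $3/8<\omega<5/8$ and the right endpoint for $\omega>3/8$ are open. We do not claim that the constants $1/8$, $3/8$ and $5/8$ are optimal, although Example 4.2 shows that some restriction is needed. The choice of $\tau$ giving the fastest convergence was not addressed.
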